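# Exact asymptotic risk of boundary estimation under normal measurement error with unknown variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In productivity analysis the frontier is the upper endpoint of a distribution of outputs that are observed with noise. If the noise is log-normal and the inefficiencies are modelled nonparametrically, the error of estimation decreases only logarithmically. A constant factor in the error is then worth a power of the sample size, so that a rate of convergence leaves much undecided.

We determine the asymptotic minimax risk, constant included, for the boundary, the noise variance and the height of the density at the boundary. We assume that the boundary and the variance lie in compact subsets of $(0,\infty)$, that the latent density is bounded away from zero near the boundary, and that its $m$-th derivative has a known bound in $L^p$, where $m\ge1$ and $2\le p\le\infty$. The constants come from an obstacle problem in a half-plane and from an extremal problem for Laplace transforms. For $p=2$ we solve the latter explicitly, and find that not knowing the variance multiplies the asymptotic error for the boundary by exactly $2m+2$. We also obtain the exact risk in a model with covariates.

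**Key words:** deconvolution, stochastic frontier estimation, exact minimax constant, obstacle problem, optimal recovery

## 1 Introduction

A production frontier gives the largest output that a firm can obtain from given inputs, and the shortfall from the frontier measures the inefficiency of the firm. Recorded outputs contain noise. The stochastic frontier model of Aigner, Lovell and Schmidt (1977) separates noise from inefficiency by giving both a parametric law. Kneip, Simar and Van Keilegom (2012), henceforth KSV, keep the normal noise and leave the law of the inefficiency unspecified. For fixed inputs their model consists of i.i.d. observations

$$Y_j=X_jZ_j,\qquad j=1,\dots,n, \tag{1.1}$$

where $X_j/\tau$ has a density $h$ on $[0,1]$ with $h(1)>0$, and $\log Z_j\sim N(0,\sigma^2)$ is independent of $X_j$. All of $h$, $\tau$ and $\sigma$ are unknown.

The main result of KSV, their Theorem 3.2, concerns twice continuously differentiable $h$. It states that a penalized likelihood method estimates $\tau$, $\sigma$ and $h(1)$ at the rates $(\log n)^{-3/2}$, $(\log n)^{-2}$ and $(\log n)^{-1}$. For $m$ bounded derivatives, their Theorem 3.5 gives the exponents $(m+1)/2$, $(m+2)/2$ and $m/2$. These are upper bounds with unspecified constants.

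On a logarithmic scale even an optimal rate says little, since it does not distinguish $n$ observations from $\sqrt n$. To measure the cost of an unknown variance, or of an additional covariate, we need the constant. In this paper we find the exact asymptotic minimax risk on the classes of KSV, for every $m\ge1$, and on Sobolev versions of them. For example, on their class with $|h''|\le L$, and under a mild condition on the bounds for $h$ (see Corollary 3.1),

$$\inf_{\tilde\tau}\sup E|\tilde\tau-\tau|\sim A_2\,\frac{L\,\tau_{max}\,\sigma_{max}^3}{h_{min}\,\kappa^3}\,(\log n)^{-9/2}.$$

Here $\kappa$ is a universal constant defined by an obstacle problem, and we show that $5/(6\pi)\le\kappa\le1/\pi$. The number $A_2$ is the value of a convex extremal problem. For $L^2$ Sobolev classes that problem has a closed-form solution. The exponents in our results for the classes of KSV are three times theirs.

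The mechanism is as follows. The sample determines $EY^s$ accurately on a complex half-disc of radius $(\log n)^{1/2}/\sigma$. Because $X$ has an upper endpoint, this information extends by analytic continuation to the larger scale $\kappa(\log n)^{3/2}/\sigma$. On that scale the model becomes linear, and the differences that cannot be detected are those whose transform contains the factor $e^{-1/z}$.

For known variance, Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021) correct the sample maximum. Under tail conditions they obtain errors of order $(\log n)^{-1/2}$, up to factors $\log\log n$. The latter authors note that the lower bound of the former concerns a modified model. Leng et al. (2019) use extreme value methods when the variance is unknown. Hall and Simar (2002) and Florens, Simar and Van Keilegom (2020) allow other symmetric errors, and Butucea and Matias (2005) study the noise level without a boundary. Recently Nguyen et al. (2026) obtained near-polynomial rates for the variance when the latent law has an isolated atom, which (1.1) excludes. To our knowledge no exact asymptotic risk has been published for the boundary, even with known variance.

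Several of our tools are borrowed. Passing from closeness of the laws of $Y$ to closeness of the parameters is the strategy of KSV, and more generally of Donoho and Liu (1991). Taking the midpoint of the values compatible with the data is standard in optimal recovery (Micchelli and Rivlin, 1977). Butucea and Tsybakov (2008) obtained exact constants from two hypotheses in density deconvolution with known noise. Complex analysis is used to bound statistical moduli of continuity by Polyanskiy and Wu (2019), and Blaschke products are a classical tool for the stability of analytic continuation (see Trong and Truong, 2008). A related obstacle problem occurs for Coulomb gases near a wall (Frank, Ivanisvili and Torres-Latorre, 2026).

Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates some of the constants. The proofs are in Section 5.

## 2 Estimation procedure

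### 2.1 Estimation under the simplified model

Write $\vartheta=(h,\tau,\sigma)$, and let $g_\vartheta$ be the density of $Y$ in (1.1). For $\Re s>-1$,

$$G_\vartheta(s):=E_\vartheta Y^s=\tau^se^{\sigma^2s^2/2}M_h(s),\qquad M_h(s)=\int_0^1t^sh(t)\,dt .$$

The parameter ranges over a set $\Theta$, specified in Section 3, on which $h$ has $m$ derivatives. We estimate the functionals

$$\psi_{m+1}=\sigma^2/2,\qquad \psi_m=\log\tau,\qquad \psi_{m-1-j}=(-1)^jh^{(j)}(1)\quad(0\le j<m).$$

Let $\mathbb H=\{\Re s>0\}$, $D=\mathbb H\cap\{|s|<1\}$ and $\ell=\log n$. With $\widehat G(s)=n^{-1}\sum_jY_j^s$ and $s=x+it$, define

$$Q(\vartheta)=\iint_{\ell D}|\widehat G(s)-G_\vartheta(s)|^2\,\tau^{-2x}e^{-2\sigma^2x^2}\,dx\,dt,\qquad 
\widehat\Theta=\{\vartheta\in\Theta:Q(\vartheta)\le e^{-\ell+\sqrt\ell}\}.$$

Our estimator of $\psi_i$ is

$$\widehat\psi_i=\tfrac12\Big(\max_{\widehat\Theta}\psi_i+\min_{\widehat\Theta}\psi_i\Big). \tag{2.1}$$

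If $\widehat\Theta$ is empty, we use the value of $\psi_i$ at a fixed point of $\Theta$. We put $\widehat\tau=\exp\widehat\psi_m$ and $\widehat\sigma^2=2\widehat\psi_{m+1}$.

**Remark 2.1** The estimator uses the constants that define $\Theta$. It serves to attain the minimax risk, and we make no claim about its computational cost.

### 2.2 Incorporating covariates

Suppose that we observe i.i.d. pairs $(W_j,Y_j)$ with $W_j\in\mathbb R^d$, and that $Y$ has density $g_{\vartheta(w)}$ given $W=w$. We wish to estimate $\psi_i(\vartheta(w_0))$ at a given point $w_0$. For the smoothness index $\beta$ of assumption (B2) below, put

$$b_n=n^{-1/(2\beta+d)},\qquad N=n^{2\beta/(2\beta+d)}.$$

We use (2.1) with $\ell=\log N$, and with $\widehat G(s)$ equal to the average of $Y_j^s$ over the observations with $\|W_j-w_0\|\le b_n$. An empty average is zero.

## 3 Asymptotic results

Let $\Theta$ be the set of all $\vartheta$ satisfying the following conditions, whose constants are fixed.

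**(A1)** $\tau\in[\tau_{min},\tau_{max}]$ and $\sigma\in[\sigma_{min},\sigma_{max}]$, two nondegenerate compact intervals in $(0,\infty)$. The density $h$ satisfies $h\le h_{max}$ on $[0,1]$ and $h\ge h_{min}$ on $[1-\delta,1]$, where $0<\delta<1$ and $0<h_{min}<1<h_{max}$.

**(A2)** $h^{(m-1)}$ is absolutely continuous on $[0,1]$ and $\|h^{(m)}\|_p\le L$, where $m\ge1$ is an integer, $2\le p\le\infty$ and $L>0$.

By the Arzelà–Ascoli theorem, $\Theta$ is compact in $C^{m-1}[0,1]\times\mathbb R^2$. The functions $Q$ and $\psi_i$ are continuous on it, so (2.1) is well defined. We write

$$\alpha=1-1/p,\qquad \nu=m+\alpha,\qquad H^2(g_1,g_2)=\tfrac12\int(\sqrt{g_1}-\sqrt{g_2})^2 .$$

**Remark 3.1** For $p=\infty$ this is the class in Theorem 3.5 of KSV, except that they require $h^{(m)}$ to be continuous. Our lower bounds also hold with that requirement. The inequality $h_{min}<1<h_{max}$ is used only for the lower bounds. The case $m=0$ is not treated here.

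Two kinds of constants enter the risk. Let $\varphi(\zeta)=(1-|\zeta|^2)/2$, and let $U$ be the smallest nonnegative superharmonic function on $\mathbb H$ with $U\ge\varphi$. Define

$$\kappa=\lim_{x\to+\infty}xU(x).$$

Next, write $\mathcal L\eta(z)=\int_0^\infty e^{-zu}\eta(u)\,du$. For real $\eta\in L^p(0,\infty)$ and real $c_0,\dots,c_{m+1}$, we call

$$F(z)=\mathcal L\eta(z)+\sum_{i=0}^{m+1}c_iz^i \tag{3.1}$$

*flat* if $\limsup_{x\downarrow0}x\log|F(x)|\le-1$. Define

$$A_i=\sup\{|c_i|:F\text{ is flat and }\|\eta\|_p\le1\},\qquad 0\le i\le m+1.$$

For $i\le m$, let $A_i^\circ$ be the same supremum under the restriction $c_{m+1}=0$. These numbers depend only on $i$, $m$ and $p$.

**Theorem 3.1** *The limit $\kappa$ exists, and $5/(6\pi)\le\kappa\le1/\pi$. All $A_i$ and $A_i^\circ$ are positive and finite. If $p=2$, then*

$$A_i=\frac{(m+2+i)!}{\sqrt{2i+1}\;i!\,(m+1-i)!},\qquad A_i^\circ=\frac{(m+1+i)!}{\sqrt{2i+1}\;i!\,(m-i)!},$$

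*and in particular $A_m=(2m+2)A_m^\circ$.*

We normalize errors by

$$v_i(\ell,\vartheta)=\Big(\frac{\kappa\,\ell^{3/2}}{\sigma}\Big)^{i+\alpha}\times\begin{cases}1,&i<m,\\ h(1),&i=m,\ m+1.\end{cases}$$

For fixed $q\ge1$, the maximal risk of an estimator $\tilde\psi$ of $\psi_i$ is

$$\mathcal R_{n,i}(\tilde\psi)=\sup_{\vartheta\in\Theta}E_\vartheta\big[v_i(\log n,\vartheta)^q\,|\tilde\psi-\psi_i(\vartheta)|^q\big].$$

Our main result is the following.

**Theorem 3.2** *Assume (A1) and (A2).*

*a) For $0\le i\le m+1$, with the infimum taken over all estimators,*

$$\lim_{n\to\infty}\inf_{\tilde\psi}\mathcal R_{n,i}(\tilde\psi)=\lim_{n\to\infty}\mathcal R_{n,i}(\widehat\psi_i)=(LA_i)^q .$$

*b) If the variance is known, so that $\Theta$ is replaced throughout by $\Theta\cap\{\sigma=\sigma_0\}$, the same holds for $0\le i\le m$ with $A_i^\circ$ in place of $A_i$.*

The estimator thus adjusts to the true values of $\sigma$ and $h(1)$. Without normalization we obtain the following.

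**Corollary 3.1** *Assume in addition that $m\ge2$ and $h_{min}+h_{max}\ge2$. Then*

$$\inf_{\tilde\tau}\sup_\Theta E|\tilde\tau-\tau|\sim\frac{LA_m\tau_{max}}{h_{min}}\Big(\frac{\sigma_{max}}{\kappa(\log n)^{3/2}}\Big)^{\nu},$$

$$\inf_{\tilde\sigma}\sup_\Theta E|\tilde\sigma^2-\sigma^2|\sim\frac{2LA_{m+1}}{h_{min}}\Big(\frac{\sigma_{max}}{\kappa(\log n)^{3/2}}\Big)^{\nu+1},$$

*and $\widehat\tau$, $\widehat\sigma^2$ attain these asymptotic risks.*

For the model with covariates we impose two further conditions.

**(B1)** $W$ has a fixed density which is continuous and positive at $w_0$.

**(B2)** The map $\vartheta(\cdot)$ is measurable with values in $\Theta$, and $H(g_{\vartheta(w)},g_{\vartheta(w_0)})\le C_0\|w-w_0\|^\beta$ for all $w$. Here $C_0>0$ and $0<\beta\le1$ are fixed.

**Theorem 3.3** *Assume (A1), (A2) and (B1). Define $\mathcal R_{n,i}$ with $v_i(\log n,\cdot)$ and $\psi_i$ evaluated at $\vartheta(w_0)$, and with the supremum taken over all maps satisfying (B2). Then Theorem 3.2 a) holds for the estimator of Section 2.2, with $LA_i$ replaced by*

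$$LA_i\,\big(1+d/(2\beta)\big)^{3(i+\alpha)/2}.$$

The dimension therefore affects only the constant. Note that (B2) is a condition on the conditional law of $Y$. Separate smoothness bounds on $\tau(\cdot)$ would define a smaller class, to which our lower bound need not apply.

Finally, we consider estimators that are known only to fit the density of $Y$ well.

**Theorem 3.4** *Let $\vartheta\in\Theta$ in model (1.1), and let $\tilde\vartheta$ be any estimator with values in $\Theta$ such that $H^2(g_{\tilde\vartheta},g_\vartheta)=O_P(n^{-\gamma})$ for some $\gamma>0$. Then, for $0\le i\le m+1$,*

$$v_i(\log n,\vartheta)\,|\psi_i(\tilde\vartheta)-\psi_i(\vartheta)|\le2LA_i\,\gamma^{-3(i+\alpha)/2}+o_P(1).$$

For $p=\infty$ this covers the setting of Theorem 3.5 of KSV with $m\ge1$. It triples each of their exponents and gives a constant in terms of $\gamma$.

## 4 Numerical illustrations

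Let $p=2$ and $q=1$. By Theorems 3.1 and 3.2, ignorance of the variance multiplies the asymptotic minimax error for $\log\tau$ by $2m+2$. Equivalently, the accuracy that $n$ observations give with known variance requires $n^{e_m+o(1)}$ observations with unknown variance, where $e_m=(2m+2)^{4/(6m+3)}$.

*Table 1: Constants for the boundary when $p=2$.*

| $m$ | rate | $A_m^\circ$ ($\sigma$ known) | $A_m$ ($\sigma$ unknown) | $e_m$ |
|---|---|---|---|---|
| 1 | $(\log n)^{-9/4}$ | 3.46 | 13.86 | 1.85 |
| 2 | $(\log n)^{-15/4}$ | 26.83 | 161.0 | 1.61 |
| 3 | $(\log n)^{-21/4}$ | 317.5 | 2540 | 1.49 |

These values describe limits as $\log n\to\infty$. We do not claim that they are accurate for moderate samples.

## 5 Appendix

Throughout, $\ell=\ell_n\to\infty$. Dependence on $n$ is often suppressed, and $C,c$ denote positive constants independent of $n$. Let

$$\Delta=\{z:|z-\tfrac12|<\tfrac12\}=\{z:\Re(1/z)>1\}.$$

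On $\Delta$ we have $|z|^2<\Re z<1$. We use the following form of the Phragmén–Lindelöf principle.

**(PL)** If $f$ is analytic on $\mathbb H$, $|f|\le K$ and $\limsup_{x\to\infty}x^{-1}\log|f(x)|\le-1$, then $|f(w)|\le Ke^{-\Re w}$.

It follows by applying the usual principle to $e^{\lambda w}f(w)$, $0<\lambda<1$, first on the two quadrants and then on $\mathbb H$.

### 5.1 Analytic continuation and the constant $\kappa$

The potential theory used here can be found in Armitage and Gardiner (2001). Let $\omega(\zeta)=\frac2\pi\Re\arctan(1/\zeta)$ be the harmonic measure of the segment $[-i,i]$ in $\mathbb H$. It is at least $1/2$ on $D$, so it majorizes $\varphi$.

Take the infimum of all nonnegative superharmonic majorants of $\varphi$. Its lower semicontinuous regularization is superharmonic and still majorizes the continuous function $\varphi$. Hence $U$ exists and $U\le\omega$. By Poisson modification, $U$ is harmonic for $|\zeta|>1$. The Riesz decomposition and the Poisson representation now give

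$$U(\zeta)=\int k(\zeta,\xi)\,\mu(d\xi),\qquad k(\zeta,\xi)=\frac1{2\Re\xi}\log\Big|\frac{\zeta+\bar\xi}{\zeta-\xi}\Big|,$$

for a nonzero positive measure $\mu$ on $\overline D$. For $\Re\xi=0$ we set $k(\zeta,\xi)=\Re\{1/(\zeta-\xi)\}$, which makes $k$ continuous from $\mathbb H\times\overline{\mathbb H}$ to $[0,\infty]$. Since $xk(x,\xi)\to1$ uniformly in $\xi\in\overline D$, the limit $\kappa$ exists and equals $\mu(\overline D)\in(0,\infty)$.

**Lemma 5.1** *Let $F_n$ be analytic on $\Delta$, with $|F_n(z)|\le C/\Re z$ and $F_n\to F$ pointwise. Suppose that $\varepsilon_n\to0$, that $\kappa\ell\varepsilon_n\ge1$, and that*

$$|F_n(\varepsilon_n\zeta)|\le\exp\{-\ell\varphi(\zeta)+o(\ell)\}$$

*uniformly on compact subsets of $D$. Then $\limsup_{x\downarrow0}x\log|F(x)|\le-1$.*

**Proof.** The map $w\mapsto w/(1+w)$ sends $\mathbb H$ onto $\Delta$, where $|z^2F_n(z)|\le C$. Hence

$$u_n(\zeta)=-\ell^{-1}\log|C^{-1}z^2F_n(z)|,\qquad z=\frac{\varepsilon_n\zeta}{1+\varepsilon_n\zeta},$$

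is nonnegative and superharmonic on $\mathbb H$, or identically infinite. Moreover $u_n\ge\varphi-o(1)$ on compact subsets of $D$.

Fix $0<\rho<1$ and $0<\delta'<1-\rho$. The set $\delta'+\rho\overline D$ is compact in $D$, and for $\zeta\in D$,

$$\varphi(\delta'+\rho\zeta)-\rho^2\varphi(\zeta)\ge\{1-(\delta'+\rho)^2\}/2>0 .$$

So for large $n$ the function $\rho^{-2}u_n(\delta'+\rho\zeta)$ majorizes $\varphi$ on $\mathbb H$, and therefore majorizes $U$. For fixed $w>0$ it follows that

$$\ell\,u_n(w/\varepsilon_n)\ge\ell\rho^2\,U\big((w/\varepsilon_n-\delta')/\rho\big)\ge(1+o(1))\rho^3/w .$$

Let $n\to\infty$ and then $\rho\uparrow1$. With $x=w/(1+w)$ we get $x^2|F(x)|\le Ce^{1-1/x}$. □

The next lemma shows that $\kappa$ is the best constant in Lemma 5.1.

**Lemma 5.2** *Let $\kappa'>\kappa$. There exist $\varepsilon\in(0,1/4)$ and rational functions $B_\ell$ with real coefficients such that $B_\ell(\infty)=1$,*

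$$|B_\ell(z)|\le\min\big\{1,\ \exp(-\ell\varphi(\kappa'\ell z)-\varepsilon\ell)\big\}\qquad(z\in\overline{\mathbb H}),$$

*and $B_\ell(z)\to e^{-1/z}$ uniformly on $\{z\in\mathbb C:|z|\ge r\}$ for every $r>0$.*

**Proof.** Put $\rho=(\kappa'/\kappa)^{1/3}$ and choose $\varepsilon\in(0,1/4)$ with $3\varepsilon\le(\rho^2-1)/2$. The function $\rho^2U(\zeta/\rho)$ majorizes $\varphi+3\varepsilon$. It is the $k$-potential of a compactly supported measure $\mu'$ of mass $\kappa'$, which we may take invariant under conjugation. Choose $\delta'>0$ such that $\varphi(\zeta+\delta')\ge\varphi(\zeta)-\varepsilon$ on $\rho\overline D$.

Approximate $\mu'$ weakly by conjugation-invariant measures $\mu_j$ of mass $\kappa'$, with finite and uniformly bounded supports in $\mathbb H$. By truncating $k$ we see that

$$\liminf_j\int k(\zeta_j,\xi)\,\mu_j(d\xi)\ge\int k(\zeta,\xi)\,\mu'(d\xi)\qquad\text{whenever }\zeta_j\to\zeta\in\mathbb H .$$

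By compactness, one of these measures, with atoms $\xi_l$ and weights $w_l$, satisfies

$$\sum_lw_l\,k(\zeta+\delta',\xi_l)\ge\varphi(\zeta)+\varepsilon$$

on $\rho\overline D$. On the rest of $\overline{\mathbb H}$ the right side is negative, so the inequality holds there too. Define

$$B_\ell(z)=\prod_l\Big(\frac{\kappa'\ell z+\delta'-\xi_l}{\kappa'\ell z+\delta'+\bar\xi_l}\Big)^{n_l},\qquad n_l=\Big\lceil\frac{\ell w_l}{2\Re\xi_l}\Big\rceil .$$

The bound on $|B_\ell|$ follows from the preceding inequality. Uniformly for $|z|\ge r$,

$$\log B_\ell(z)=-\frac{\sum_l2n_l\Re\xi_l}{\kappa'\ell z}+O(\ell^{-1})=-\frac1z+O(\ell^{-1}).\qquad\square$$

### 5.2 The extremal constants

Let $F$ in (3.1) be flat, and put $K=\|\eta\|_p+\sum|c_i|$. Hölder's inequality gives $|\mathcal L\eta(z)|\le\|\eta\|_p(\Re z)^{-\alpha}$, so $|z^2F(z)|\le K$ on $\Delta$. Applying (PL) in the variable $1/z-1$, we obtain

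$$|F(z)|\le K|z|^{-2}e^{1-\Re(1/z)},\qquad z\in\Delta. \tag{5.1}$$

**Lemma 5.3** *The suprema $A_i$ and $A_i^\circ$ are unchanged if $\eta$ is also required to be integrable.*

**Proof.** Let $\chi(u)=(\sin\sqrt u/\sqrt u)^4=\sum_ka_ku^k$. Then $0\le\chi\le\min(1,u^{-2})$ on $(0,\infty)$. Comparison of coefficients with $\cosh(4\sqrt u)$ gives $|a_k|\le16^k/(2k)!$. For a flat function $F=\mathcal L\eta+P$, with polynomial part $P$, and for small $r>0$, put

$$F_r=\sum_ka_k(-r^2)^kF^{(k)}=\mathcal L\big(\chi(r^2\cdot)\eta\big)+P_r .$$

Here $P_r$ is a polynomial, $\deg P_r\le\deg P$, and $P_r\to P$ as $r\to0$. The function $\chi(r^2\cdot)\eta$ is integrable and has $L^p$ norm at most $\|\eta\|_p$.

On the circle $|z-x|=rx$ we have $\Re(1/z)\ge1/\{(1+r)x\}$. Cauchy's inequalities, (5.1) and $(k!)^2\le(2k)!$ therefore yield, for small $x>0$,

$$|F_r(x)|\le Cx^{-2}e^{-\lambda/x},\qquad\lambda=(1+r)^{-1}-16r .$$

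Thus $\lambda^\alpha F_r(\lambda z)$ is flat. This rescaling preserves the $L^p$ norm of the function under $\mathcal L$. As $r\to0$ we have $\lambda\to1$, so the polynomial part converges to $P$. □

**Proof of Theorem 3.1.** *Finiteness and positivity.* Suppose that $A_i=\infty$. Dividing by $\sum|c_j|$, we find flat functions that satisfy (5.1) with $K\le2$ and converge to a nonzero polynomial. This is impossible, since the limit also satisfies (5.1).

For positivity, note that $z^ie^{-1/z}$ is a monic polynomial of degree $i$ plus the Laplace transform of $(-1)^{i+1}u^{-(i+1)/2}J_{i+1}(2\sqrt u)$, where $J$ denotes the Bessel function. This function of $u$ is bounded and $O(u^{-3/4})$, so it lies in $L^p$.

*The case $p=2$.* The map $f(z)\mapsto z^{-1}f(1/z)$ is a unitary involution of the Hardy space of $\mathbb H$; it is the classical Hankel transform written in terms of Laplace transforms. So $w^{-1}\mathcal L\eta(1/w)=\mathcal L\eta^*(w)$, where $\eta\mapsto\eta^*$ is an isometric bijection of real $L^2(0,\infty)$. Hence $w^{-1}F(1/w)$ is the Laplace transform of

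$$\eta^*(u)+\sum_ic_iu^i/i! .$$

By (PL) on $\Re w>1$ and the Paley–Wiener theorem, $F$ is flat exactly when this function vanishes almost everywhere on $[0,1]$. For given coefficients, the least possible value of $\|\eta\|_2^2$ is therefore $\int_0^1(\sum c_iu^i/i!)^2du$.

It follows that $(A_i/i!)^2$ is the $i$-th diagonal entry of the inverse of the Hilbert matrix $(1/(j+l+1))_{0\le j,l<k}$ with $k=m+2$. The same holds for $A_i^\circ$ with $k=m+1$. That entry equals

$$\frac1{2i+1}\Big(\frac{(k+i)!}{(i!)^2(k-i-1)!}\Big)^2$$

(see Choi, 1983), which gives the stated formulas.

*Lower bound on $\kappa$.* The map $\zeta\mapsto\zeta-1/(4\zeta)$ sends $\mathbb H\cap\{|\zeta|>1/2\}$ onto $\mathbb H$. It sends the semicircle, on which $\varphi=3/8$, onto $[-i,i]$. In the new variable, $U$ dominates the Poisson integral of the boundary values of $\max(\varphi,0)$. Hence

$$\pi\kappa\ge2\cdot\tfrac38+\int_{1/2}^1(1-t^2)\Big(1-\frac1{4t^2}\Big)dt=\tfrac56 .$$

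*Upper bound on $\kappa$.* Let $\Omega(\zeta)=\min\{1,\omega(\zeta)+\omega(2\zeta)\}$. The sum equals 1 on $|\zeta|^2=1/2$, and by the maximum principle it is at least 1 inside this semicircle and at most 1 outside. The function $u(\zeta)=\int_0^1r\,\Omega(\zeta/r)\,dr$ is nonnegative and superharmonic, and $xu(x)\to1/\pi$. It remains to show that $u\ge\varphi$.

The radial derivative of $(u-\varphi)/|\zeta|^2$ is $(1-\Omega)/|\zeta|^3$. It is nonnegative, and it vanishes for $|\zeta|^2\le1/2$. So it suffices to consider $\zeta=2^{-1/2}ie^{-it}$ with $0<t<\pi$. There $u(\zeta)=u_0(\zeta)+u_0(2\zeta)$, where

$$u_0(\zeta)=\int_0^1r\,\omega(\zeta/r)\,dr=\pi^{-1}\Re\{(1+\zeta^2)\arctan(1/\zeta)-\zeta\}.$$

Expanding the arctangent and writing $y=\sin t$, we find

$$\frac{\pi(u-\varphi)}{2\Re\zeta}=\frac{\pi y}{2\sqrt2}-\frac23+\sum_{k\ge1}\gamma_k\frac{\sin(2k+1)t}{\sin t},\qquad\gamma_k=\frac{2^{1-k}}{(2k-1)(2k+3)} .$$

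Summation by parts turns the series into

$$-\gamma_1+\sum_{k\ge1}(\gamma_k-\gamma_{k+1})\frac{\sin^2(k+1)t}{\sin^2t}.$$

The summands are nonnegative. Keeping those with $k=1,2$, we obtain

$$\frac{\pi(u-\varphi)}{2\Re\zeta}\ge\frac1{420}+y\Big(\frac{\pi}{2\sqrt2}-\frac87y+\frac{92}{315}y^3\Big).$$

The bracket decreases on $[0,1]$ and is positive at $y=1$. □

### 5.3 Parameters with close transforms

Let $\Pi(s)=(s+1)\cdots(s+m)$. If $f$ has an $m$-th derivative in $L^p[0,1]$, then $m$ integrations by parts give

$$\Pi(s)M_f(s)=P_f(s)+\mathcal L\eta_f(s+\nu), \tag{5.2}$$

where

$$P_f(s)=\sum_{j=0}^{m-1}(-1)^jf^{(j)}(1)\prod_{k=j+2}^m(s+k),\qquad\eta_f(u)=(-1)^mf^{(m)}(e^{-u})e^{-u/p}.$$

The values $f^{(j)}(1)$, $j<m$, and the function $\eta_f\in L^p$ can be prescribed freely. For $S>0$ put $\eta_f^S(u)=S^{-1/p}\eta_f(u/S)$. Then

$$\|\eta_f^S\|_p=\|f^{(m)}\|_p,\qquad\mathcal L\eta_f^S(z)=S^\alpha\mathcal L\eta_f(Sz).$$

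By (5.2), for $z\in\mathbb H$ we have $TM_h(Tz)\to h(1)/z$ as $T\to\infty$, uniformly over $\Theta$.

**Proposition 5.1** *Let $\vartheta_1,\vartheta_2\in\Theta$ depend on $n$. Suppose that*

$$|G_{\vartheta_1}(s)-G_{\vartheta_2}(s)|\le\exp\{-\ell/2+\max(\sigma_1^2,\sigma_2^2)(\Re s)^2+o(\ell)\} \tag{5.3}$$

*uniformly for $\Re s\ge1$ and $|s|\le\sqrt\ell/\sigma_{min}$. Then, for $0\le i\le m+1$, we have $v_i(\ell,\vartheta_1)/v_i(\ell,\vartheta_2)\to1$ and*

$$\limsup_n\ v_i(\ell,\vartheta_1)\,|\psi_i(\vartheta_1)-\psi_i(\vartheta_2)|\le2LA_i .$$

*If $\sigma_1=\sigma_2$ and $i\le m$, then $A_i$ can be replaced by $A_i^\circ$.*

Since the sequences are arbitrary, the conclusions hold uniformly over all pairs that satisfy (5.3) with a given term $o(\ell)$.

**Proof.** We pass to subsequences freely. Label the pair so that $\sigma_2\ge\sigma_1$; the first conclusion makes the labelling immaterial. Put

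$$R=\sqrt\ell/\sigma_2,\qquad S=\kappa\ell R,\qquad a=\log(\tau_1/\tau_2),\qquad b=(\sigma_1^2-\sigma_2^2)/2,$$

and $\Phi(s)=e^{as+bs^2}M_{h_1}(s)-M_{h_2}(s)$. Dividing (5.3) by $|\tau_2^se^{\sigma_2^2s^2/2}|$ gives

$$|\Phi(s)|\le\exp\{-\ell\varphi(s/R)+o(\ell)\},\qquad\Re s\ge1,\ |s|\le R. \tag{5.4}$$

*Step 1: $|a|S+|b|S^2\to0$.* Suppose not. Along a subsequence there are then a constant $c>0$ and numbers $0<T\le S$ with $|a|T+|b|T^2=c$.

If $T$ is bounded, we may assume that $(a,b)\to(a_*,b_*)\ne0$ and that $h_1,h_2$ converge to limits $h_1^*,h_2^*$. By (5.4), $e^{a_*x+b_*x^2}=M_{h_2^*}(x)/M_{h_1^*}(x)$ for $x\ge1$. The right side has a positive finite limit as $x\to\infty$, a contradiction.

If $T\to\infty$, put $F_n(z)=T\Phi(Tz)$. Since $h_1,h_2\le h_{max}$, we have $|F_n(z)|\le C/\Re z$ on $\Delta$. Along a subsequence,

$$F_n(z)\to F(z)=\big(\lambda_1e^{a_*z+b_*z^2}-\lambda_2\big)/z,\qquad|a_*|+|b_*|=c,\quad\lambda_1,\lambda_2\ge h_{min}.$$

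This function is meromorphic and not identically zero. If $T/R$ is bounded, (5.4) forces $F$ to vanish on an open set. If $T/R\to\infty$, Lemma 5.1 applies with $\varepsilon_n=R/T$, because $\kappa\ell\varepsilon_n=S/T\ge1$ and $\log T=o(\ell)$. Then $F(x)$ tends to zero faster than any power of $x$ as $x\downarrow0$. Both conclusions are impossible.

*Step 2: linearization.* Define

$$c_i=S^{i+\alpha}\{\psi_i(\vartheta_1)-\psi_i(\vartheta_2)\}\quad(i<m),\qquad c_m=h_1(1)S^\nu a,\qquad c_{m+1}=h_1(1)S^{\nu+1}b,$$

and $K=1+\sum|c_i|$. With $s=Sz-\nu$, now let $F_n(z)=K^{-1}S^\alpha\Pi(s)\Phi(s)$. By (5.2),

$$KF_n(z)=\mathcal L\eta^S_{h_1-h_2}(z)+S^\alpha P_{h_1-h_2}(s)+S^\alpha\big(e^{as+bs^2}-1\big)\big\{P_{h_1}(s)+\mathcal L\eta_{h_1}(Sz)\big\},$$

and this formula defines $F_n$ analytically on $\Delta$. By Step 1, uniformly on $\Delta$,

$$e^{as+bs^2}-1=aSz+bS^2z^2+o(|a|S+|b|S^2).$$

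The term in braces is $S^{m-1}\{h_1(1)z^{m-1}+o(1)/\Re z\}$. Hence, uniformly on $\Delta$,

$$F_n(z)=K^{-1}\Big\{\mathcal L\eta^S_{h_1-h_2}(z)+\sum_{i=0}^{m+1}c_iz^i\Big\}+\frac{o(1)}{\Re z}.$$

In particular $|F_n(z)|\le C/\Re z$. Along a subsequence we have $K^{-1}\to\lambda$, $c_i/K\to c_i^*$, and $\eta^S_{h_1-h_2}\to\eta$ in the weak-star topology of $L^p$, with $\|\eta\|_p\le2L$. Thus $F_n\to F=\lambda\mathcal L\eta+\sum c_i^*z^i$ pointwise.

For $|s|\le R$, the factor $S^\alpha\Pi(s)$ is bounded by a power of $\ell$. So (5.4) and Lemma 5.1, with $\varepsilon_n=R/S$, show that $F$ is flat. A flat polynomial is zero, so whether or not $\lambda=0$ we obtain $|c_i^*|\le2L\lambda A_i$ for all $i$. Since $\lambda+\sum|c_i^*|=1$, it follows that $\lambda>0$ and

$$\lim|c_i|=|c_i^*|/\lambda\le2LA_i .$$

The cases $i=m-1$ and $i=m+1$ give $h_1(1)/h_2(1)\to1$ and $\sigma_1/\sigma_2\to1$. Both assertions follow. If $\sigma_1=\sigma_2$, then $c^*_{m+1}=0$, which gives $A_i^\circ$ in place of $A_i$. □

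### 5.4 Parameters that cannot be distinguished

Call $\vartheta_0\in\Theta$ *regular* if $\tau_0$ and $\sigma_0$ are interior points of their ranges, and $h_0$ is a polynomial of degree less than $m$ with $0<h_0<h_{max}$ on $[0,1]$ and $h_0>h_{min}$ on $[1-\delta,1]$. The density $h_0\equiv1$ qualifies.

**Proposition 5.2** *Let $\vartheta_0$ be regular and $\kappa'>\kappa$. Let $F$ in (3.1) be flat, with $\eta\in L^1$ and $\|\eta\|_p<L$. For large $n$ there exist $\vartheta_\pm\in\Theta$, converging to $\vartheta_0$, such that $H^2(g_{\vartheta_+},g_{\vartheta_-})=o(e^{-\ell})$ and*

$$v_i(\ell,\vartheta_0)\,|\psi_i(\vartheta_+)-\psi_i(\vartheta_-)|=2|c_i|(\kappa/\kappa')^{i+\alpha},\qquad0\le i\le m+1. \tag{5.5}$$

*If $c_{m+1}=0$, then $\sigma_\pm=\sigma_0$, and $\sigma_0$ need not be interior.*

**Proof.** Write $\sigma=\sigma_0$, $R=\sqrt\ell/\sigma$, $S=\kappa'\ell R$, $s=Sz-\nu$ and $P(z)=\sum c_iz^i$. Put

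$$a=\frac{c_m}{h_0(1)S^\nu},\qquad b=\frac{c_{m+1}}{h_0(1)S^{\nu+1}},\qquad w(s)=as+bs^2 .$$

We take

$$\tau_\pm=\tau_0e^{\pm a},\qquad\sigma_\pm^2=\sigma^2\pm2b,\qquad h_\pm=h_0\pm f,$$

where $(-1)^jf^{(j)}(1)=c_iS^{-i-\alpha}$ for $0\le j<m$ and $i=m-1-j$. This ensures (5.5) and determines $P_f$. It remains to choose $\eta_f$.

*Step 1: construction of $f$.* Let $B(z)=B_\ell(z)(Sz-\nu)/(Sz+\nu)$. It has all the properties listed in Lemma 5.2, and it vanishes at $s=0$. Let

$$V(z)=S^\alpha\{P_f(s)+P_{h_0}(s)\tanh w(s)\}.$$

On $|z|\le4$ we have $w(s)=O(S^{1-\nu})\to0$. So $V$ is analytic there for large $n$, and converges uniformly to $P$. Consequently

$$E(z)=P(z)e^{1/z}-V(z)/B(z)$$

tends to zero uniformly on the annulus $1/2\le|z|\le4$. Split its Laurent series as $E=E^++E^-$, where $E^-$ contains the negative powers. By Cauchy's formula, $E^+\to0$ uniformly on $|z|\le3$, and $E^-\to0$ uniformly on $|z|\ge1$. For $z\in\mathbb H$ define

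$$\Lambda=\begin{cases}B\,(e^{1/z}F-E^+)-V,&|z|<3,\\ B\,(e^{1/z}\mathcal L\eta+E^-),&|z|>1.\end{cases}$$

The two expressions agree on the overlap, so $\Lambda$ is analytic on $\mathbb H$.

Since $\eta\in L^1$, the function $(1+z)^{-m-1}F(z)$ is bounded on $\mathbb H$. By (PL) in the variable $1/z$, the function $e^{1/z}F$ is bounded on bounded subsets of $\mathbb H$. For $|z|\le2$,

$$\Lambda-\mathcal L\eta=(Be^{1/z}-1)F-BE^+-(V-P).$$

This is bounded uniformly in $n$, and tends to zero at each nonzero point of the imaginary axis. For $|z|\ge2$,

$$\Lambda-\mathcal L\eta=(Be^{1/z}-1)\mathcal L\eta+BE^-.$$

Both $Be^{1/z}-1$ and $BE^-$ are analytic on $|z|\ge1$, vanish at infinity, and tend to zero uniformly. Hence, for $|z|\ge2$,

$$Be^{1/z}-1=\frac{o(1)}{|z|},\qquad BE^-=\frac{\lambda_n}{z+1}+\frac{o(1)}{|z|^2},$$

with real $\lambda_n\to0$. Also $\mathcal L\eta$ is bounded, and it is square integrable on the imaginary axis because $\eta\in L^1\cap L^p\subset L^2$.

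It follows that $\Lambda-\mathcal L\eta-\lambda_n/(z+1)$ lies in the Hardy space of $\mathbb H$, and that its boundary values tend to zero in $L^1$ and in $L^2$. By the Paley–Wiener theorem and Fourier inversion, $\Lambda=\mathcal L\eta_n$ for a real function $\eta_n$ such that $\eta_n-\eta\to0$ in $L^2$ and in $L^\infty$, and hence in $L^p$.

We define $f$ by $\eta_f^S=\eta_n$. Since $\eta_{h_0}=0$, formula (5.2) gives, for $\Re s>-1$ and $|z|<3$,

$$S^\alpha\Pi(s)\{M_f(s)+M_{h_0}(s)\tanh w(s)\}=\Lambda(z)+V(z)=B(z)\{e^{1/z}F(z)-E^+(z)\}. \tag{5.6}$$

*Step 2: $\vartheta_\pm\in\Theta$.* At $s=0$, (5.6) gives $\int_0^1f=0$. For large $n$ we have $\|h_\pm^{(m)}\|_p=\|\eta_n\|_p<L$. By Hölder's inequality,

$$\|f^{(m)}\|_1=S^{-\alpha}\int_0^\infty|\eta_n(u)|e^{-\alpha u/S}du\le S^{-\alpha}\|\eta\|_1+\|\eta_n-\eta\|_p\to0 .$$

As $f^{(j)}(1)\to0$ for $j<m$, we get $f\to0$ in $C^{m-1}[0,1]$. Thus $\vartheta_\pm\to\vartheta_0$. By regularity, $\vartheta_\pm\in\Theta$ and $h_\pm\ge c$ on $[0,1]$ for large $n$.

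*Step 3: the Hellinger distance.* Let $\tilde g_\pm$ be the density of $\log(Y/\tau_0)$ under $\vartheta_\pm$. Then

$$\int e^{sy}(\tilde g_+-\tilde g_-)(y)\,dy=2e^{\sigma^2s^2/2}\{M_f(s)\cosh w(s)+M_{h_0}(s)\sinh w(s)\}.$$

Let $s=x+it$ with $-1/2\le x\le R$. For $|t|\le2R$, (5.6) and Lemma 5.2 bound the modulus of this transform by

$$C\exp\{\sigma^2(x^2-t^2)/2+\sigma^2|s+\nu|^2/2-\ell/2-\varepsilon\ell\}\le\exp\{\sigma^2x^2-\ell/2-\varepsilon\ell+o(\ell)\}.$$

For $|t|>2R$ we have $|w(s)|=o(t^2)$ uniformly, while $M_f$ and $M_{h_0}$ are bounded. The modulus is then at most $C\exp(\sigma^2x^2/2-\sigma^2t^2/3)$, whose integral over $|t|>2R$ is at most $C\exp(\sigma^2x^2-\ell)$. Fourier inversion gives

$$|\tilde g_+(y)-\tilde g_-(y)|\le\exp\{-xy+\sigma^2x^2-\ell/2-\varepsilon\ell+o(\ell)\}. \tag{5.7}$$

We compare this with $\tilde g_+(y)\ge c\int_0^\infty\exp\{-u-(y-a+u)^2/(2\sigma_+^2)\}\,du$ on the interval $I=[-2\ell,\,2\sigma\sqrt\ell]$.

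- For $y\in I$ with $y\le0$, we have $\tilde g_+(y)\ge ce^y$. Take $x=-1/2$ in (5.7).
- For $y\in I$ with $y\ge0$, we have $\tilde g_+(y)\ge\exp\{-y^2/(2\sigma^2)-o(\ell)\}$. Take $x=y/(2\sigma^2)\le R$.

In both cases $(\tilde g_+-\tilde g_-)^2/\tilde g_+\le e^{-\ell-2\varepsilon\ell+o(\ell)}$. By the bound $\tilde g_\pm(y)\le Ce^y$ and the normal tail bound, both laws give mass at most $e^{-2\ell+o(\ell)}$ to the complement of $I$. Hence

$$2H^2(g_{\vartheta_+},g_{\vartheta_-})\le\int_I\frac{(\tilde g_+-\tilde g_-)^2}{\tilde g_+}+\int_{I^c}(\tilde g_++\tilde g_-)=o(e^{-\ell}).\qquad\square$$

### 5.5 Proofs of the risk bounds

**Proof of Theorem 3.2.** *Upper bound.* We have $E_\vartheta|Y^s|^2=G_\vartheta(2x)\le\tau^{2x}e^{2\sigma^2x^2}$ for $x\ge0$. So $E_\vartheta Q(\vartheta)\le2\ell^2e^{-\ell}$, and Markov's inequality gives

$$\sup_{\vartheta\in\Theta}\Pr{}_\vartheta(\vartheta\notin\widehat\Theta)\le C\ell^2e^{-\sqrt\ell}. \tag{5.8}$$

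The normalized error is always bounded by a power of $\ell$. This event therefore contributes $o(1)$ to the risk.

Let $\vartheta_1\in\widehat\Theta$, $\Re s\ge1$ and $|s|\le\sqrt\ell/\sigma_{min}$. The mean value inequality for $|\widehat G-G_{\vartheta_1}|^2$, on the disc of radius 1 around $s$, yields

$$|\widehat G(s)-G_{\vartheta_1}(s)|\le\exp\{-\ell/2+\sigma_1^2(\Re s)^2+C\sqrt\ell\}.$$

Thus every pair in $\widehat\Theta$ satisfies (5.3), with a nonrandom term $o(\ell)$. If $\vartheta\in\widehat\Theta$, then $|\widehat\psi_i-\psi_i(\vartheta)|$ is at most half the range of $\psi_i$ over $\widehat\Theta$. The two conclusions of Proposition 5.1 then give

$$v_i(\ell,\vartheta)\,|\widehat\psi_i-\psi_i(\vartheta)|\le LA_i+o(1)$$

uniformly. For known variance the same holds with $A_i^\circ$.

*Lower bound.* Take $\vartheta_\pm$ from Proposition 5.2 with $\ell=\log n$. Since $H^2=o(1/n)$, the total variation distance between the two laws of the sample tends to zero. For all real $t,t_+,t_-$ we have $|t-t_+|^q+|t-t_-|^q\ge2|(t_+-t_-)/2|^q$. Integrate this against the minimum of the two sample densities, and use (5.5) together with $v_i(\ell,\vartheta_\pm)/v_i(\ell,\vartheta_0)\to1$. We obtain

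$$\liminf_n\inf_{\tilde\psi}\mathcal R_{n,i}(\tilde\psi)\ge\big\{|c_i|(\kappa/\kappa')^{i+\alpha}\big\}^q .$$

By Lemma 5.3, $|c_i|$ can be taken arbitrarily close to $LA_i$, or to $LA_i^\circ$ with $c_{m+1}=0$. Letting $\kappa'\downarrow\kappa$ completes the proof. □

The densities $h_\pm$ satisfy all the inequality constraints strictly. For $p=\infty$ we can therefore smooth and renormalize them, with an error below $n^{-2}$ in $C^{m-1}[0,1]$, so that they stay in the class and have continuous $m$-th derivatives. This proves the assertion on lower bounds in Remark 3.1.

**Proof of Corollary 3.1.** The upper bounds follow from Theorem 3.2 and $|\widehat\tau-\tau|\le\tau_{max}|\widehat\psi_m-\psi_m|$. For $h_{min}<\lambda<1$, the density $h_0(t)=\lambda+2(1-\lambda)(1-t)$ gives a regular point. Apply the two-point argument above at such a point. Then let $\lambda\downarrow h_{min}$, $\tau_0\uparrow\tau_{max}$ and $\sigma_0\uparrow\sigma_{max}$. □

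For the last two proofs, note that the Cauchy–Schwarz inequality gives, with $x=\Re s\ge0$,

$$|G_{\vartheta_1}(s)-G_{\vartheta_2}(s)|^2\le4H^2(g_{\vartheta_1},g_{\vartheta_2})\{G_{\vartheta_1}(2x)+G_{\vartheta_2}(2x)\}. \tag{5.9}$$

In particular, $H^2(g_{\vartheta_1},g_{\vartheta_2})\le e^{-\ell+o(\ell)}$ implies (5.3).

**Proof of Theorem 3.3.** Here $\ell=\log N$ and $N=nb_n^d=b_n^{-2\beta}$. Write $\vartheta=\vartheta(w_0)$. For $\|w-w_0\|\le b_n$, (B2) gives $H^2(g_{\vartheta(w)},g_\vartheta)\le C_0^2e^{-\ell}$. Since $\nu\ge3/2$, Proposition 5.1 shows that, uniformly,

$$\log\tau(w)-\log\tau=O(\ell^{-9/4}),\qquad\sigma^2(w)-\sigma^2=O(\ell^{-15/4}).$$

Hence $G_{\vartheta(w)}(2x)\le C\tau^{2x}e^{2\sigma^2x^2}$ for $0\le x\le\ell$.

By (B1), the window contains at least $cN$ observations except with probability $O(1/N)$. Condition on such a design. The variance of $\widehat G(s)$, and by (5.9) also its squared bias, are at most $CN^{-1}\tau^{2x}e^{2\sigma^2x^2}$. So (5.8) holds again, and the upper bound follows as before with the normalization $v_i(\log N,\vartheta)$.

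For the lower bound, take $\vartheta_\pm$ from Proposition 5.2 with $\ell=\log N$. Compare the constant map $\vartheta_-$ with the map that equals $\vartheta_+$ on the window and $\vartheta_-$ elsewhere. Both satisfy (B2) for large $n$, because $H(g_{\vartheta_+},g_{\vartheta_-})=o(b_n^\beta)$. The squared Hellinger distance between the two laws of $(W,Y)$ is $o(b_n^d/N)=o(1/n)$, so the two-point argument applies. Finally,

$$v_i(\log n,\vartheta)=\big(1+d/(2\beta)\big)^{3(i+\alpha)/2}\,v_i(\log N,\vartheta).\qquad\square$$

**Proof of Theorem 3.4.** With probability tending to one, $H^2(g_{\tilde\vartheta},g_\vartheta)\le n^{-\gamma}\log n$. On this event (5.9) gives (5.3) with $\ell=\gamma\log n$. The result follows from Proposition 5.1. □
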